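# A factorized local analysis of p-k-max location problems on planar and minor-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The p-k-max problem asks for $p$ facilities on a network that minimize the $k$th largest weighted distance to the customers, so that $k-1$ outliers are ignored. The known method for determining all optimal solutions has a running time whose exponent grows with $p$. In this paper it is shown that $p$ can be removed from the exponent on networks that exclude a fixed minor, and in particular on planar networks, if distances are evaluated up to a factor $1+\varepsilon$. All placements of $p$ facilities, together with the approximate distance from each customer to its closest facility, are generated by one circuit of unions and products. It is computed in time $2^{\mathrm{poly}(p/\varepsilon)}$ times a fixed polynomial. For arbitrary lengths, weights and $k$, this gives a description of a set that contains all optimal and only $(1+\varepsilon)$-optimal solutions, without additional facilities or outliers. The construction also yields approximation schemes for the Weber function of the inliers and for backup coverage as secondary objectives, and for ordered median objectives with a fixed number of blocks of nonnegative weights. An unconditional lower bound shows that a minor-closed class admits descriptions of this size if and only if it is not the class of all graphs.

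*Keywords:* Center problem on networks; Outlier; Complete optimal set; Secondary objective; Parameterized approximation scheme; Graph minor

## 1. Introduction

A center problem with outliers typically has many optimal solutions, and these may differ considerably in other respects. Schnepper et al. [18] therefore proposed to determine the complete optimal set of the p-k-max problem [19], and to choose from it by a secondary criterion. Their local analysis subdivides every $p$-tuple of edges and produces $\mathcal O(m^pn^{2p})$ candidates for $m$ edges and $n$ customers. This raises the question of when the set of alternatives can be described and searched without $p$ in the exponent.

Some concession is needed even to find one solution for $k=1$. The p-center problem can be solved in time $m^pn^{p/2}$ up to logarithmic factors [5]. With facilities in the nodes of a planar network the exponent drops to $\mathcal O(\sqrt p)$ [15], but the problem remains W[1]-hard in $p$ [11]. On general networks, the reduction from dominating set rules out fixed-parameter approximation of the node version below the factor 2, unless FPT = W[2]. With weights and outliers, the node version is known as priority k-center (or k-supplier) with outliers. Polynomial approximation algorithms with factors 9 and $1+3\sqrt3$ are given in [4] and [9].

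Approximation schemes with running time $f(p,\varepsilon)$ times a fixed polynomial are known in several special cases. For equal customer weights only one distance scale matters. This is used in [13] for planar networks, and in [12] for doubling metrics with outliers. Abbasi et al. [1] treat all monotone norms of the distance vector, and Bourneuf and Pilipczuk [6] extend their result to minor-free networks. The k-max function, however, is not a norm for $k>1$. For median objectives, outliers can be removed by making their number a further parameter [2]. For unit lengths and bounded radius, exact methods are available on sparse graphs [3,20]. No scheme seems to be known that allows arbitrary lengths, arbitrary weights and an exact, unbounded number of outliers, even on planar networks. The difficulty is that the weights make all distance scales relevant at once, while not a single customer may be miscounted.

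In this paper, such a scheme is obtained for all networks that exclude a fixed minor. It follows from a structural result that does not refer to any objective function: all solutions, together with approximate distances for every customer, are generated by a small circuit of unions and products (Theorem 4.4). Three consequences are derived.

- A set that contains every optimal solution and only $(1+\varepsilon)$-optimal solutions can be described in time $2^{\mathrm{poly}(p/\varepsilon)}$ times a fixed polynomial (Theorem 4.7).
- The same bound holds for every model in which a customer's cost is nondecreasing in the distances to a fixed number of closest facilities, subject to a fixed number of quotas. The quotas are met exactly and only the distances are relaxed (Theorem 5.1).
- In particular, the k-max value, the Weber function of the inliers and backup coverage can be approximated simultaneously (Corollary 5.2).

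On arbitrary networks, descriptions of this size do not exist (Theorem 6.1).

Circuits of unions and products are standard in knowledge compilation and databases [10,17], and Toruńczyk [20] constructs related circuits for sparse unweighted structures. The only external theorem needed for the construction is the partition theorem of [6]. The new steps are a joint coloring of portals from many scales, and a recursion over separated ranges of scales that records each customer exactly once.

Section 2 fixes the notation. Section 3 approximates distances by portals. The circuit is constructed and applied to the optimal set in Section 4. Secondary objectives are treated in Section 5 and the lower bound in Section 6. Section 7 lists open questions.

## 2. Notation and problem definition

Let $G=(V_G,E)$ be a connected undirected graph with $n_G$ nodes and positive rational edge lengths between $l_{\min}$ and $l_{\max}$. The set of all points on edges is $A(G)$, and $d$ is the shortest path distance. The $n$ customers $v\in V\subseteq V_G$ have positive rational weights $w_v$ between $w_{\min}$ and $w_{\max}$.

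A *solution* $X$ is a multiset of $p$ points of $A(G)$. In the *discrete version* the points must belong to a given set $F\subseteq V_G$ of *sites*. Let $z(X)$ be the $k$th largest of the numbers $w_v\,d(v,X)$. The p-k-max problem is
$$z^*=\min_X z(X).$$
As in [18], $k\le n-p$ is assumed. Two inliers then share a facility, so $z^*\ge w_{\min}l_{\min}/2$. Allowing facilities to coincide does not change $z^*$. The optimal set is denoted by $\mathcal X^*$, and $\mathcal X^\varepsilon=\{X:z(X)\le(1+\varepsilon)z^*\}$.

In Sections 3 to 5, $G$ has no $K_h$-minor for a fixed $h\ge4$, and constants may depend on $h$. Planar networks satisfy this with $h=5$. It is assumed that $1/\varepsilon$ is a positive integer. The input length is $|\mathcal I|$, and $f(p,\varepsilon)$ stands for a bound of the form
$$f(p,\varepsilon)=2^{\mathcal O(p^6\varepsilon^{-\alpha})},$$
where $\alpha$ depends only on $h$. All algorithms are deterministic.

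**Definition 2.1.** A *word* is a finite multiset of *letters*. A *circuit* is an acyclic network of gates, each of which generates a set of words. An input gate generates no word (written $\emptyset$), only the empty word, or a single one-letter word. Every other gate has two inputs $\mathcal A,\mathcal B$ and generates either $\mathcal A\cup\mathcal B$ or
$$\mathcal A\times\mathcal B=\{W+W':W\in\mathcal A,\ W'\in\mathcal B\}.$$
The words of the circuit are those of a designated output gate. Its *size* is the number of gates.

**Definition 2.2.** A *description* is a circuit whose letters are edge segments and whose words have $p$ letters. It describes all solutions that arise by choosing a word and one point from each of its letters.

**Example 2.3.** Consider a path with $n\geq 2p$ customers of unit weight and edges of length 2, and let $n-k+1=2p$. The optimal solutions consist of the midpoints of $p$ pairwise disjoint edges, so there are $\binom{n-p}{p}$ of them. Let $c_i$ be the midpoint of the $i$th edge. The recursion $M(i,t)=M(i-1,t)\cup\big(M(i-2,t-1)\times c_i\big)$ describes them with $\mathcal O(np)$ gates.

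For a list of numbers, $[\,\cdot\,]_q$ denotes the sorted vector of its $q$ smallest entries. For $1\le q\le p$ let $D(v,X)=[\,d(v,x):x\in X\,]_q$. Vectors are compared componentwise.

**Definition 2.4.** An *$(\varepsilon,q)$-distance circuit* for a site set $F$ is a circuit whose letters are sites and pairs $(v,D)$ of a customer and a $q$-vector, with the following properties.

(a) Every word $W$ consists of $p$ sites, which form a solution $X(W)$, and of exactly one letter $(v,D_v)$ for each $v\in V$. Moreover,
$$(1-\varepsilon)D_v\le D(v,X(W))\le(1+\varepsilon)D_v. \tag{1}$$

(b) Every multiset of $p$ sites equals $X(W)$ for some word $W$.

A distance circuit depends neither on $k$ nor on the weights.

## 3. Portals: Approximating distances on a bounded range of scales

**Definition 3.1.** An *ordered partition of diameter $\rho$* is a partition of the nodes into linearly ordered *parts*, each of which induces a connected subgraph of diameter at most $\rho$. A part $C$ *weakly $r$-reaches* a part $P$ if some path of length at most $r$ leads from a node of $C$ to a node of $P$ and meets no part smaller than $P$. In particular, $C$ reaches itself.

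**Theorem 3.2** (Bourneuf and Pilipczuk [6]). *For every $h$ there is an integer $c$ such that the following holds. For every $K_h$-minor-free graph with positive edge lengths and every $\rho>0$, there is an ordered partition of diameter $\rho$ in which, for all $r\ge\rho$, each part weakly $r$-reaches at most $(2r/\rho)^c$ parts.*

The partition is obtained from the buffered cop decomposition of Chang et al. [8], and this construction takes polynomial time.

Given such a partition of $G$, let $G'$ arise by contracting each part to a node and adding $\rho$ to the length of every remaining edge. Then $G'$ has no $K_h$-minor. Part (b) of the next lemma is a form of the shortcut property of [8].

**Lemma 3.3.** *Let $\beta=2^{2^c}$.*

*(a) A walk of length $\lambda$ in $G'$ gives, between any two nodes of its end parts, a walk of length at most $\lambda+\rho$ in $G$ that stays in the visited parts.*

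*(b) For every path of length $\lambda$ in $G$, the parts of its ends are joined in $G'$ by a walk of length at most $\beta(\lambda+\rho)$ that visits only parts met by the path.*

**Proof.** For (a), each visited part is crossed at a cost of at most $\rho$.

For (b), assume first that $\lambda\le\rho$. Select the smallest part $P$ met by the path. Recurse on the subpath before its first node in $P$, and on the subpath after its last node in $P$. Each selected part weakly $\rho$-reaches all parts selected above it in the recursion, and these are distinct. Hence the recursion has at most $2^c$ levels and selects at most $\beta-1$ parts. Consecutive selected parts are joined by distinct edges of the path.

A general path is split greedily, by deleting edges, into at most $\lambda/\rho+1$ subpaths of length at most $\rho$. Joining their walks gives length at most $\lambda+\rho(\beta-1)(\lambda/\rho+1)\le\beta(\lambda+\rho)$. □

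Now let a range $s$, an additive error $0<\gamma\le s$ and a relative error $\delta\in(0,1]$ be given. Apply Theorem 3.2 to $G$ with $\rho=\gamma/5$, and form $G'$. From here on, "part" refers to this partition.

Let $s_i=2^i\rho$ for $i=0,\dots,i^*$, where $i^*$ is the first index with $s_{i^*}\ge s$. For each $i$, apply Theorem 3.2 to $G'$ with diameter $\delta s_i/4$. The resulting sets are the *portals of scale $i$*. Portals of different scales are regarded as distinct, and each portal $P$ receives a representative node $\hat P\in V_G$ inside it.

For $u\in V_G$, let $\Pi(u)$ contain, for each $i$, the portals of scale $i$ that are weakly $2\beta s_i$-reached by the one containing $u$. Then
$$|\Pi(u)|\le\kappa:=(i^*+1)\lceil16\beta/\delta\rceil^c=\Theta\big(\delta^{-c}\log(2s/\gamma)\big).$$
For $P\in\Pi(u)$, the *label* $\ell(u,P)$ is $d(u,\hat P)$ rounded up to a multiple of $\rho$. For all other portals $\ell(u,P)=\infty$. The *portal distance* is
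$$\tilde d(u,v)=\min_P\ \big(\ell(u,P)+\ell(v,P)\big).$$
The *region* of $P$ is $Z_P=\{u:P\in\Pi(u)\}$. It is a union of parts.

**Lemma 3.4.**

*(a) Always $\tilde d(u,v)\ge d(u,v)$. If $d(u,v)\le s$, then $\tilde d(u,v)\le(1+\delta)d(u,v)+\gamma$.*

*(b) Every node of $Z_P$ is joined to $\hat P$ inside $Z_P$ by a path of length at most $R=(4\beta+4)s$.*

**Proof.** (a) The lower bound is the triangle inequality. For the upper bound let $\lambda=d(u,v)$, and choose the least $i$ with $s_i\ge\lambda$, so that $s_i\le2\lambda+\rho$. Lemma 3.3(b) turns a shortest $u$-$v$-path into a walk of length at most $2\beta s_i$ in $G'$. The smallest portal $P$ of scale $i$ on this walk belongs to $\Pi(u)\cap\Pi(v)$. It contains a node of the shortest path, which by Lemma 3.3(a) is within $\delta s_i/4+\rho$ of $\hat P$. Including the rounding,
$$\tilde d(u,v)\le\lambda+\delta s_i/2+4\rho\le(1+\delta)\lambda+\gamma .$$

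(b) Let $P$ have scale $i$, and take a path in $G'$ that witnesses $P\in\Pi(u)$. Every portal of scale $i$ on it also weakly $2\beta s_i$-reaches $P$, and thus lies in $Z_P$. Extend the path inside its two end portals to $u$ and $\hat P$, and apply Lemma 3.3(a). The length is at most $2\beta s_i+\delta s_i/2+\rho\le R$, since $\rho\le s_i\le2s$. □

By (b), all labels and all sums of two labels lie in a set $\Gamma$ of $\mathcal O(s/\gamma)$ values.

Any $p$ facilities use at most $\omega=p\kappa$ portals. The next lemma arranges these in a shallow forest, although they come from different scales. Its last step is the coloring argument of Zhu [21].

**Lemma 3.5.** *The portals can be colored with $2^{\mathcal O(\omega)}$ colors so that the following holds. The portals of any $\omega$ colors can be arranged in a rooted forest with at most $\omega$ levels in which, of any two portals with intersecting regions, one is an ancestor of the other.*

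**Proof.** Color the parts greedily in increasing order, so that each part differs from all other parts that it weakly $2^{\omega+1}R$-reaches. By Theorem 3.2, $(2^{\omega+2}R/\rho)^c=2^{\mathcal O(\omega)}$ colors suffice.

Let $C(P)$ be the smallest part in $Z_P$. A part lies in at most $\kappa$ regions, so the portals with the same $C(P)$ can be numbered from 1 to $\kappa$. The color of $P$ is the pair consisting of this number and the color of $C(P)$.

Let $H$ be the intersection graph of the regions. Consider a path in $H$ with at most $2^\omega$ portals, and let $P$ minimize $C(P)$ on it. By Lemma 3.4(b), each region can be crossed within length $2R$. Hence $C(P')$ weakly $2^{\omega+1}R$-reaches $C(P)$ for every $P'$ on the path. It follows that no other portal on the path has the color of $P$. By induction, a path with $2^j$ portals, $j\le\omega$, has at least $j+1$ colors.

The subgraph of $H$ induced by $\omega$ colors therefore has no path with $2^\omega$ portals. In each of its connected subgraphs, a portal that minimizes $C(P)$ thus has a unique color. Make such a portal the root of its component, delete it and recurse. Each level removes a color, and adjacent portals stay in one component until one of them is deleted. □

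## 4. Local analysis: Describing all optimal solutions

Until Section 4.3 a finite site set $F$ is considered. Let $N=|V\cup F|$. Lengths are scaled so that the distances between distinct nodes of $V\cup F$ range from 1 to $\Delta$, and $\Lambda=2+\log_2\Delta$.

### 4.1. Facilities on a bounded range of scales

Fix a portal distance $\tilde d$ and a number $b\le p$. For sites $y_1,\dots,y_b$ write $\xi(u)=(\tilde d(u,y_1),\dots,\tilde d(u,y_b))$. The following lemma runs through all $|F|^b$ choices of the sites with a number of gates that is linear in $N$.

**Lemma 4.1.** *Let gates $A_{a,y}(\xi)$ and $B_v(\xi)$ be given for all $a\le b$, $y\in F$, $v\in V$ and $\xi\in\Gamma^b$. Then $2^{\mathcal O(\omega^2)}N$ further gates suffice to generate*
$$\bigcup_{(y_1,\dots,y_b)\in F^b}\ \prod_{a=1}^b A_{a,y_a}(\xi(y_a))\times\prod_{v\in V}B_v(\xi(v)). \tag{2}$$

**Proof.** Only the at most $\kappa N$ portals of sites and customers are kept. Fix a set of at most $\omega$ colors and call the portals of these colors *active*. Call a site $y$ *eligible* if all portals in $\Pi(y)$ are active. Every tuple in (2) consists of eligible sites for one of the $2^{\mathcal O(\omega^2)}$ color sets. It is thus enough to generate the terms of eligible tuples, and to take the union over the color sets.

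Add a common root to the forest of Lemma 3.5. For each node $u$, the active portals of $\Pi(u)$ lie on one path from the root, because their regions share $u$. Attach a leaf for each customer, and a separate leaf for each eligible site, below the deepest of these portals, or below the root if there is none.

An eligible tuple gives each tree node $\nu$ a *state* $(I,\pi)$. Here $I$ is the set of indices $a$ whose site lies in the subtree of $\nu$. The table $\pi$ holds $\pi_a(Q)=\ell(y_a,Q)$ for all $a\le b$ and all portals $Q$ strictly above $\nu$. At the leaf of $u$,
$$\xi_a(u)=\min_Q\ \big(\ell(u,Q)+\pi_a(Q)\big), \tag{3}$$
since a common portal of $u$ and $y_a$ is active and hence lies above this leaf.

For every $I\subseteq\{1,\dots,b\}$ and every table $\pi$ of labels, define a gate $T(\nu,I,\pi)$ as follows, with $\xi$ computed from (3).

- At a customer leaf $v$, it is $B_v(\xi)$ if $I$ is empty, and $\emptyset$ otherwise.
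- At a site leaf $y$, it is $\prod_{a\in I}A_{a,y}(\xi)$ if $\pi_a$ agrees with $\ell(y,\cdot)$ for all $a\in I$, and $\emptyset$ otherwise.
- At any other node, it is the union of the products $\prod_{\nu'}T(\nu',I_{\nu'},\pi')$ over the children $\nu'$. The union runs over all distributions $(I_{\nu'})$ of $I$ among the children, and over all extensions $\pi'$ of $\pi$ to $\nu$ with $\pi'_a(\nu)=\infty$ for $a\notin I$. At the root no extension is made.

An empty product generates the empty word.

A derivation from the root with $I=\{1,\dots,b\}$ sends each index to a site leaf, and so determines an eligible tuple. Every chosen value $\pi'_a(\nu)$ is correct for this tuple. If $a\in I$, it is checked at the leaf of $y_a$. If $a\notin I$, then $\nu$ is not above that leaf, so $\ell(y_a,\nu)=\infty$. Hence the derivation yields a word of the corresponding term of (2). Conversely, the states of an eligible tuple yield all words of its term.

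The tree has $\mathcal O(\kappa N)$ nodes, each with at most $\mathcal O(s/\gamma)^{p\omega}=2^{\mathcal O(\omega^2)}$ tables. The distributions are generated one child at a time, with $\mathcal O(3^p)$ gates per child and table. □

### 4.2. Combining the scales

Lemma 4.1 is efficient only if $s/\gamma$ is bounded in terms of $p$ and $\varepsilon$. The scales are therefore cut into bounded ranges, at places that are far from all distances between the facilities. Such places are found by shifting, in the spirit of [14].

Let $\delta=\varepsilon/5$ and $M=\delta^{-2p^2}$. For a shift $\sigma\in\{0,\dots,p^2-1\}$ put
$$r_j=\delta^{2\sigma+1}M^j,\qquad j=0,1,\dots$$
Let $J$ be the first index with $\delta r_J\ge\Delta$. Then $J\le\Lambda$.

For $j=1,\dots,J+1$, let $\tilde d_j$ be the portal distance with range $2r_j$, additive error $\delta r_{j-1}$ and relative error $\delta$. By Lemma 3.4(a), if $d(u,v)\le2r_j$ and $e=\tilde d_j(u,v)\ge r_{j-1}$, then
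$$(1-2\delta)e\le d(u,v)\le e. \tag{4}$$

The customers that are resolved up to level $j$ around a site $x$ are
$$V_j(x)=\{v\in V:\tilde d_{j+1}(v,x)\le r_j\}.$$
This definition uses the portal distance of the *next* level. That level can therefore recognize exactly which customers have already been recorded. By Lemma 3.4(a),
$$d(v,x)\le r_j/2\ \Longrightarrow\ v\in V_j(x)\ \Longrightarrow\ d(v,x)\le r_j. \tag{5}$$
In particular, $V_0(x)=V\cap\{x\}$ and $V_J(x)=V$.

A gate $S(j,x,t,o)$ is now defined for each level $j\le J$, site $x$, number $1\le t\le p$ and sorted $q$-vector $o$ with entries in the value sets $\Gamma$ of the $\tilde d_j$. It places $t$ facilities close to $x$. The vector $o$ stands for the distances to the closest of the other facilities.

The gate $S(0,x,t,o)$ generates one word. It consists of $t$ copies of $x$ and, if $x\in V$, the letter $(x,[0,\dots,0,o]_q)$ with $t$ zeros.

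For $j\ge1$, the gate $S(j,x,t,o)$ is the union of the sets (2) for $\tilde d_j$, taken over all ways of writing $t=t_1+\dots+t_b$ with positive integers. Let $\xi^\ast$ be the list in which each $\xi_a$ is repeated $t_a$ times, and let $\xi^\ast_{-a}$ be this list without the entries for index $a$. The gates in (2) are chosen as follows.

- $A_{a,y}(\xi)=S(j-1,y,t_a,[o,\xi^\ast_{-a}]_q)$, provided that $y=x$ in case $a=1$, and that
$$r_{j-1}/\delta<\xi_{a'}\le2\delta r_j\quad\text{for all }a'\ne a. \tag{6}$$
Otherwise $A_{a,y}(\xi)=\emptyset$.
- $B_v(\xi)$ generates the letter $(v,[o,\xi^\ast]_q)$ if $v\in V_j(x)$ and all $\xi_a>r_{j-1}$. Otherwise it generates the empty word.

**Lemma 4.2.** *Every word of $S(j,x,t,o)$ has the following properties.*

*(a) Its sites form a multiset $Y$ of size $t$ within distance $3\delta r_j$ of $x$.*

*(b) It has exactly one letter for each customer in $V_j(x)$, and none for other customers.*

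*(c) The vector in the letter of $v$ is $[o,(e_y)_{y\in Y}]_q$ for numbers $e_y$ with $|d(v,y)-e_y|\le\varepsilon e_y$.*

**Proof.** The case $j=0$ is clear. For $j\ge1$, let $y_1=x,y_2,\dots,y_b$ be the sites chosen in (2). Let $Y_a$ be the multiset of sites generated by the $a$th gate of level $j-1$. Recall that $\delta\le1/5$ and $r_{j-1}\le\delta^2r_j$.

(a) By (6) and induction, all sites are within $2\delta r_j+3\delta r_{j-1}\le3\delta r_j$ of $x$.

(b) By (4) and (6), $d(y_a,y_{a'})>(1-2\delta)r_{j-1}/\delta>2r_{j-1}$ for $a\ne a'$. So the sets $V_{j-1}(y_a)$ are pairwise disjoint by (5). Their members are within $r_{j-1}+2\delta r_j\le r_j/2$ of $x$, and thus belong to $V_j(x)$. A customer lies in none of these sets if and only if all $\xi_a(v)>r_{j-1}$. Hence the gates $B_v$ supply exactly the missing letters.

(c) Suppose first that the letter of $v$ comes from $B_v$. For $y\in Y_a$ put $e_y=\tilde d_j(v,y_a)>r_{j-1}$. Since $d(v,y_a)\le r_j+2\delta r_j\le2r_j$, inequality (4) applies and gives
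$$|d(v,y)-e_y|\le2\delta e_y+3\delta r_{j-1}\le5\delta e_y.$$

Now let $v\in V_{j-1}(y_a)$. For $y\in Y_a$, the number $e_y$ is given by induction. For $y\in Y_{a'}$ with $a'\ne a$, put $e_y=\tilde d_j(y_a,y_{a'})>r_{j-1}/\delta$. Then
$$|d(v,y)-e_y|\le2\delta e_y+r_{j-1}+3\delta r_{j-1}\le4\delta e_y.$$
These numbers form the list $\xi^\ast_{-a}$ that was merged into $o$. Truncating a sublist to its $q$ smallest entries does not change the $q$ smallest entries of the whole list, so the letter has the stated form. □

Each distance is approximated only once, so errors do not accumulate over the levels.

**Lemma 4.3.** *For every multiset $X$ of $p$ sites there is a shift such that, for all $x\in X$ and all $o$, the gate $S(J,x,p,o)$ has a word with site multiset $X$.*

**Proof.** The intervals $(\delta r_j,r_j/\delta]$ are pairwise disjoint over all pairs $(\sigma,j)$. There are fewer than $p^2$ distances between points of $X$. Hence for some shift none of its intervals contains such a distance.

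For this shift, $d(x,y)\le\delta r_j$ is an equivalence relation on $X$, because $2\delta r_j\le r_j/\delta$. Call its classes $j$-groups. A 0-group consists of copies of one site, and $X$ is the only $J$-group. It is shown by induction that $S(j,x,|Y|,o)$ has a word with sites $Y$, for every $j$-group $Y$, every $x\in Y$ and every $o$.

For $j\ge1$, split $Y$ into $(j-1)$-groups and choose one site $y_a$ from each, with $y_1=x$. Their mutual distances lie in $(r_{j-1}/\delta,\delta r_j]$. Their portal distances are at least as large, and at most $(1+\delta)\delta r_j+\delta r_{j-1}\le2\delta r_j$. So (6) holds, and the induction hypothesis applies to each subgroup. □

**Theorem 4.4.** *Let $G$ be $K_h$-minor-free, let $F\subseteq V_G$ and $1\le q\le p$. An $(\varepsilon,q)$-distance circuit of size $f(p,\varepsilon)N^2\Lambda^{q+1}$ can be computed in time $f(p,\varepsilon)\,|\mathcal I|^{\mathcal O(1)}\Lambda^{q}$.*

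**Proof.** The output gate is the union of $S(J,x,p,(\infty,\dots,\infty))$ over all shifts and all $x\in F$. Lemma 4.2 gives Definition 2.4(a), since entrywise inequalities between two lists carry over to the sorted lists. Lemma 4.3 gives Definition 2.4(b). Letters with an infinite entry occur in no output word and are replaced by $\emptyset$.

On each level $s/\gamma=2M/\delta$. Hence $\omega=\mathcal O(p^3\delta^{-c}\log(1/\delta))$, and $2^{\mathcal O(\omega^2)}$ is a bound of the form $f(p,\varepsilon)$. There are $\mathcal O(p^3N\Lambda)\cdot\mathcal O(\Lambda M/\delta)^q$ gates $S$. Each needs at most $2^p$ applications of Lemma 4.1. The partitions, colorings and forests are computed as in Section 3, and $\Lambda$ is polynomial in $|\mathcal I|$. □

### 4.3. Facilities on edges and the optimal set

Let $\eta=\varepsilon/20$ and $\theta=(1+\eta)/(1-2\eta)$. Then $\theta\le1+\varepsilon/6$ and $\theta^4\le1+\varepsilon$.

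Fix $0<\tau\le\eta l_{\min}/4$. On each edge of length $l$, insert nodes at the distances $(1-\eta)^il/2$, $i=0,1,\dots$, from both ends, as long as these are at least $\tau$. The graph remains $K_h$-minor-free, and all its nodes are taken as sites. For $x\in A(G)$, let $\varphi(x)$ be the first site met when moving from $x$ to the closer end of its original edge.

**Lemma 4.5.** *For all $v\in V$ and $x\in A(G)$,*
$$(1-\eta)d(v,x)-2\tau\le d(v,\varphi(x))\le(1+\eta)d(v,x).$$

**Proof.** Let $x$ be at distance $t$ from the closer end $u$, so that $t\le d(v,x)$. If $\varphi(x)\ne u$, then $x$ moves by at most $\eta t$. Otherwise it moves by $t<2\tau$, which gives the lower bound. The upper bound is then trivial for $v=u$. For $v\ne u$ it follows from $2\tau\le\eta l_{\min}/2\le\eta\,d(v,x)$. □

**Lemma 4.6.** *Let each letter of a circuit carry a vector in $\{0,1\}^L$, and let $\mu\in\{0,\dots,n\}^L$. The words whose vectors sum to at most $\mu$ are generated by a circuit that is larger by a factor $\mathcal O((n+1)^{2L})$. Given costs of the letters, a word of minimum total cost is found in one pass through a circuit.*

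**Proof.** Replace each gate by one copy for every integer vector $0\le\mu'\le\mu$, which generates its words with sum $\mu'$. A copy of a product gate is the union over all ways to split $\mu'$ between the inputs. The new output is the union of the copies of the old one. To minimize costs, evaluate unions as minima and products as sums. □

**Theorem 4.7.** *For every p-k-max problem on a $K_h$-minor-free network, a description of a set $\mathcal Y$ with*
$$\mathcal X^*\subseteq\mathcal Y\subseteq\mathcal X^\varepsilon,$$
*and a solution in $\mathcal Y$, can be computed in time $f(p,\varepsilon)\,|\mathcal I|^{\mathcal O(1)}$. The exponent does not depend on $p$, $k$ or $\varepsilon$. The same holds for the discrete version.*

**Proof.** Subdivide with $\tau=\eta l_{\min}w_{\min}/(4w_{\max})$, so that $2\tau w_{\max}\le\eta z^*$. The new input length is polynomial in $|\mathcal I|$ and $1/\varepsilon$. Compute an $(\eta,1)$-distance circuit, and let $z(W)$ be the $k$th largest of the numbers $w_vD_v$ in a word $W$.

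If $\varphi(X)=X(W)$, then Lemma 4.5 and (1) give
$$(1-2\eta)z(X)\le z(\varphi(X))\le(1+\eta)z(X),\qquad(1-\eta)z(W)\le z(\varphi(X))\le(1+\eta)z(W).$$
So $z(X)$ and $z(W)$ differ by a factor of at most $\theta$. The same then holds for $z^*$ and $\hat z=\min_Wz(W)$.

The condition $z(W)\le\zeta$ says that at most $k-1$ letters have $w_vD_v>\zeta$. It can be imposed by Lemma 4.6 with $L=1$. Trying all values $w_vD$ that occur in letters determines $\hat z$.

Now keep the words with $z(W)\le\theta^2\hat z$. Replace each customer letter by the empty word, and each site $y$ by the union of the edge segments that form $\varphi^{-1}(y)$. The result describes the set $\mathcal Y$ of all $X$ such that $\varphi(X)=X(W)$ for a kept word $W$.

If $X$ is optimal, a word for $\varphi(X)$ satisfies $z(W)\le\theta z^*\le\theta^2\hat z$ and is kept. If $X\in\mathcal Y$, then $z(X)\le\theta^3\hat z\le\theta^4z^*$. In the discrete version no subdivision is made and $\varphi$ is the identity. □

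## 5. Secondary objectives: Choosing among the alternatives

Since a distance circuit records every customer, it can be used for far more than the k-max function. Let each customer receive a *status* $u_v\in\{0,1\}^L$, for example "outlier" or "exempt from backup". The statuses are limited by quotas $\mu\in\{0,\dots,n\}^L$. Customer $v$ pays $g_v(u_v,D)\in\mathbb R\cup\{\infty\}$. The function $g_v$ is nondecreasing in the $q$-vector $D$ and can be evaluated in polynomial time on rational arguments. The model is
$$\min\ \sum_{v\in V}g_v\big(u_v,D(v,X)\big)\quad\text{s.t.}\quad\sum_{v\in V}u_v\le\mu. \tag{7}$$
Neither convexity nor continuity is required. Let $\Lambda_G=\log_2(2n_Gl_{\max}/l_{\min})$.

**Theorem 5.1.** *Let $G$ be $K_h$-minor-free. In time $f(p,\varepsilon)\,|\mathcal I|^{\mathcal O(1)}(n+1)^{2L}\Lambda_G^{\,q}$ one can compute a solution $X'$ and statuses $u'$ within the quotas such that*
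$$\sum_vg_v\Big(u'_v,\frac{D(v,X')}{1+\varepsilon}\Big)\le\sum_vg_v\big(u_v,D(v,X)\big)$$
*for every feasible pair $(X,u)$ of (7). This holds for facilities in $A(G)$ and for the discrete version.*

**Proof.** Subdivide with $\tau=\eta l_{\min}/4$, unless the discrete version is considered. Then $\Lambda=\mathcal O(\Lambda_G+\log(1/\varepsilon))$. Compute an $(\eta,q)$-distance circuit. Replace each letter $(v,D)$ by the union of $2^L$ letters, one for each status $u$, with vector $u$ and cost $g_v(u,D/\theta)$. Sites have vector and cost zero. By Lemma 4.6, find a cheapest word within the quotas. Let $X'$, $u'_v$ and $D'_v$ be its sites, statuses and vectors.

A word for $\varphi(X)$ satisfies $D_v\le\theta D(v,X)$ by (1) and Lemma 4.5. With the statuses $u$, its cost is therefore at most the right-hand side. On the other hand, $D(v,X')\le(1+\eta)D'_v\le(1+\varepsilon)D'_v/\theta$. So the left-hand side is at most the cost of the cheapest word. □

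For fixed $q$ and $L$ the running time is $f(p,\varepsilon)|\mathcal I|^{\mathcal O(1)}$. If $l_{\max}/l_{\min}$ is polynomial in $n_G$, this remains true for $q=p$, because $(\ln n_G)^p\le p^pn_G$. Costs may then depend on the distances to all facilities.

Two of the secondary criteria of [18] are considered next. Let $z_W(X)$ be the sum of the $n-k+1$ smallest weighted distances, that is, the Weber function of the inliers. Let $\mathrm{DC}(X,\zeta)$ be the number of customers that have two facilities within weighted distance $\zeta$, where coinciding facilities count separately.

**Corollary 5.2.** *Let $G$ be $K_h$-minor-free and $p\ge2$. In time $f(p,\varepsilon)|\mathcal I|^{\mathcal O(1)}$ one can compute a list that contains, for every solution $X$, a solution $X'$ with*
$$z(X')\le(1+\varepsilon)z(X),\qquad z_W(X')\le(1+\varepsilon)z_W(X),\qquad\mathrm{DC}\big(X',(1+\varepsilon)z(X)\big)\ge\mathrm{DC}\big(X,z(X)\big).$$

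**Proof.** Since $w_{\min}l_{\min}/2\le z(X)\le w_{\max}n_Gl_{\max}$, a geometric sequence of polynomial length contains a number $\zeta$ with $z(X)\le\zeta\le(1+\varepsilon/3)z(X)$. For each $\zeta$ in this sequence and each $j\in\{0,\dots,n\}$, apply Theorem 5.1 with accuracy $\varepsilon/3$, $q=L=2$ and $\mu=(k-1,n-j)$.

The cost of status $u$ is infinite if $u_i=0$ and $w_vD_i>\zeta$ for some $i\in\{1,2\}$. Otherwise it is $(1-u_1)w_vD_1$. For the above $\zeta$ and $j=\mathrm{DC}(X,z(X))$, the solution $X$ has feasible statuses of cost $z_W(X)$. The output of this run satisfies all three inequalities, as $(1+\varepsilon/3)^2\le1+\varepsilon$. □

The k-max function is a special ordered median function $\sum_i\lambda_id_{(i)}$, where $d_{(1)}\ge\dots\ge d_{(n)}$ are the sorted weighted distances [16]. A *block* of $\lambda$ is a maximal run of equal entries. The k-max, k-centrum, cent-dian and trimmed mean objectives have at most three blocks.

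**Corollary 5.3.** *On $K_h$-minor-free networks, the ordered p-median problem with $\lambda\ge0$ and $B$ blocks can be approximated within $1+\varepsilon$ in time $f(p,\varepsilon)(|\mathcal I|/\varepsilon)^{\mathcal O(B)}$.*

**Proof.** By Lemma 4.5 it suffices to treat the discrete version, at the loss of a factor $1+\eta$. Let block $i$ have length $n_i$ and value $\lambda^{(i)}$. For an optimal solution, let $\zeta_i$ be the largest weighted distance in block $i$, rounded up to a power of $1+\eta$ unless it is zero. Put $\zeta_{B+1}=0$. All $(|\mathcal I|/\varepsilon)^{\mathcal O(B)}$ nonincreasing candidates for this sequence are tried.

Apply Theorem 5.1 with accuracy $\eta$, $q=1$, $L=B$ and quotas $n_i$. The $i$th unit vector, as a status, costs $\lambda^{(i)}\max\{w_vD_1,\zeta_{i+1}\}$ if $w_vD_1\le\zeta_i$. All other costs are infinite. For the correct sequence, the optimal solution costs at most $1+\eta$ times its objective value.

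In any assignment of finite cost, exactly $n_i$ customers have status $i$, and their maxima lie in $[\zeta_{i+1},\zeta_i]$. The cost is therefore the ordered median value of the vector of these maxima. For the computed solution, this vector dominates the weighted distances divided by $1+\eta$. The total loss is at most $(1+\eta)^3\le1+\varepsilon$. □

## 6. Arbitrary networks: A lower bound

The excluded minor in Theorem 4.7 is necessary, regardless of the time spent on finding a description. The proof uses the rectangle method of knowledge compilation [7].

**Theorem 6.1.** *Let $p\ge2$, and let $t$ be sufficiently large in terms of $p$. Every connected graph $G$ with a $K_{t^2}$-minor carries a p-k-max problem with at most $t^2$ customers of unit weight such that every description of a set $\mathcal Y$ with $\mathcal X^*\subseteq\mathcal Y\subseteq\mathcal X^{1/2}$ has size at least $t^{p/6}/(2p)^p$.*

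**Proof.** Consider a random graph $Q$ on $\{1,\dots,t\}$ with edge probability $1/(4p)$. With probability tending to 1, all degrees are at most $t/(2p)-1$, and any two disjoint sets of at least $\sqrt t$ nodes are joined by an edge. The second property fails with probability at most $t^{2\lceil\sqrt t\rceil}e^{-t/(4p)}$. Fix such a graph. Choosing nodes one by one shows that it has at least $(t/2)^p/p!\ge t^p/(2p)^p$ independent sets of size $p$.

*The instance.* Subdivide each edge of $Q$ once, and attach pendant nodes until each original node has degree $t-1$. The resulting graph has at most $t^2$ nodes and is thus a minor of $G$. Fix its branch sets, a spanning tree of each, and one edge of $G$, called a *link*, for each of its edges.

Place one customer in the branch set of each new node. Let $S_i$ be the *star* of the $t-1$ customers adjacent to $i$. Let $x_i$ be a node in the branch set of $i$ at which one of its links ends. Give the tree edges equal lengths with total at most $1/10$. Give each link a length in $[9/10,1]$ such that the path from $x_i$ through this link to the customer has length exactly 1. All other edges have length 4. Choose $k$ with $n-k+1=p(t-1)$.

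Customers without a common star are more than 3 apart. Hence the customers within distance $3/2$ of any point lie in one star, or correspond to a triangle of $Q$. There are at most $t-1$ of them, with equality only for a whole star. A solution with $z(X)\le3/2$ must therefore serve $p$ disjoint whole stars within distance $z(X)$, one per facility.

Each star contains two customers at distance 2, namely the one whose link was chosen at $x_i$ and any other. So $z^*=1$. For a multiset $U$ of $p$ indices, the solution $\{x_i:i\in U\}$ is optimal if $U$ is an independent set of $Q$, and has value above $3/2$ otherwise.

*The count.* For each independent $p$-set $U$, fix a word that yields its solution, together with a derivation of this word. Descend from the output, at each product gate to an input that contributes at least half of the current letters. Stop at the first gate that contributes at most $2p/3$ letters. This splits $U$ into an inner set $U'$ and an outer set $U''$, each of size at least $p/3$.

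If $U_1$ and $U_2$ stop at the same gate, their subderivations can be exchanged. So the solution given by $U_1'$ and $U_2''$ belongs to $\mathcal Y$. Hence the union of the inner sets at a gate and the union of its outer sets are disjoint, and no edge of $Q$ joins them. One of these unions has fewer than $\sqrt t$ elements.

Every $U$ that stops at this gate has at least $p/3$ elements in that union, so there are at most $t^{5p/6}$ such sets. The number of gates is at least $t^p/\big((2p)^pt^{5p/6}\big)$. □

There are graphs of maximum degree 3 with $\mathcal O(t^4)$ nodes and a $K_{t^2}$-minor, so bounded degree does not help. Together with Theorem 4.7 this gives a characterization.

**Corollary 6.2.** *On a minor-closed class of graphs, all p-k-max problems admit descriptions of a set between $\mathcal X^*$ and $\mathcal X^\varepsilon$ whose size is bounded by a function of $p$ and $\varepsilon$ times a fixed polynomial in $|\mathcal I|$ if and only if the class does not contain all graphs.*

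## 7. Conclusions

On networks that exclude a fixed minor, the alternatives of a p-k-max problem need not be enumerated. After a relative error $\varepsilon$ in the distances is accepted, they are generated by a circuit whose size is $2^{\mathrm{poly}(p/\varepsilon)}$ times a fixed polynomial. Customers are counted exactly in this circuit, so outlier budgets and coverage quotas are respected. On arbitrary networks, descriptions of this size do not exist.

The function $f$ is large, and no practical efficiency is claimed. It remains open whether its dependence on $p$ can be reduced to $2^{\mathcal O(p\log p)}$ for fixed $\varepsilon$, and whether the polynomial factor can be made nearly linear. The third criterion of [18], the size of the largest cluster, needs one counter per facility and is not covered by Theorem 5.1.

## References

[1] F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, J. Spoerhase, Parameterized approximation schemes for clustering with general norm objectives, in: Proc. FOCS, 2023.

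[2] A. Agrawal, T. Inamdar, S. Saurabh, J. Xue, Clustering what matters: Optimal approximation for clustering with outliers, J. Artificial Intelligence Res. 78 (2023).

[3] O. Amini, F.V. Fomin, S. Saurabh, Implicit branching and parameterized partial cover problems, J. Comput. System Sci. 77 (2011).

[4] T. Bajpai, D. Chakrabarty, C. Chekuri, M. Negahbani, Revisiting priority k-center: Fairness and outliers, in: Proc. ICALP, 2021, arXiv:2103.03337.

[5] B. Bhattacharya, Q. Shi, Improved algorithms to network p-center location problems, Comput. Geom. 47 (2014).

[6] R. Bourneuf, M. Pilipczuk, Bounding ε-scatter dimension via metric sparsity, in: Proc. SODA, 2025.

[7] S. Bova, F. Capelli, S. Mengel, F. Slivovsky, Knowledge compilation meets communication complexity, in: Proc. IJCAI, 2016.

[8] H.-C. Chang, J. Conroy, H. Le, L. Milenković, S. Solomon, C. Than, Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more, in: Proc. SODA, 2024.

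[9] C. Chekuri, J. Song, Colorful priority k-supplier, 2024, arXiv:2406.14984.

[10] A. Darwiche, Decomposable negation normal form, J. ACM 48 (2001).

[11] A.E. Feldmann, D. Marx, The parameterized hardness of the k-center problem in transportation networks, Algorithmica 82 (2020).

[12] A.E. Feldmann, T.A. Vu, Generalized k-center: Distinguishing doubling and highway dimension, in: Proc. WG, 2022.

[13] E. Fox-Epstein, P.N. Klein, A. Schild, Embedding planar graphs into low-treewidth graphs with applications to efficient approximation schemes for metric problems, in: Proc. SODA, 2019.

[14] D.S. Hochbaum, W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, J. ACM 32 (1985).

[15] D. Marx, M. Pilipczuk, Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams, in: Proc. ESA, 2015.

[16] S. Nickel, J. Puerto, Location Theory: A Unified Approach, Springer, 2005.

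[17] D. Olteanu, J. Závodný, Size bounds for factorised representations of query results, ACM Trans. Database Syst. 40 (2015).

[18] T. Schnepper, K. Klamroth, J. Puerto, M. Stiglmayr, A local analysis to determine all optimal solutions of p-k-max location problems on networks, Discrete Appl. Math. (2020), doi:10.1016/j.dam.2020.05.013.

[19] T. Schnepper, K. Klamroth, M. Stiglmayr, J. Puerto, Exact algorithms for handling outliers in center location problems on networks using k-max functions, European J. Oper. Res. 273 (2019) 441–451.

[20] S. Toruńczyk, Aggregate queries on sparse databases, in: Proc. PODS, 2020.

[21] X. Zhu, Colouring graphs with bounded generalized colouring number, Discrete Math. 309 (2009).
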